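# On the hardness of approximate reasoning: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roth showed that model counting, the problem underlying probabilistic inference, is #P-complete for very restricted monotone and Horn formulae. For two such languages he also showed that it is NP-hard to approximate within $2^{n^{1-\varepsilon}}$. We give a short proof of both statements at full strength, including the cases he took from Valiant and from Provan and Ball.

All five exact-counting cases follow from one congruence. Replacing each vertex of a graph by a path turns the alternating count of its independent sets into the ordinary count for a bipartite graph of maximum degree three, modulo a Fibonacci number. Both approximation cases follow from one inequality.

We assume only the #P-completeness of #SAT and the NP-completeness of INDEPENDENT SET.

## 1. Introduction

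Deduction asks whether a propositional theory has a model, while probabilistic reasoning asks how many it has. Roth [10] showed that the restrictions which make the first question easy do little for the second. Counting remains hard for monotone and Horn theories with binary clauses, even when each variable occurs only a few times. For some of these languages, even an extremely rough estimate is hard to obtain.

A complete proof along the original lines is long. Its exact-counting part starts from theorems of Valiant [16] and of Provan and Ball [9], which rest on the hardness of the permanent and on polynomial interpolation. The most direct later route we know that covers all the cases is due to Laakkonen, Meichanetzidis and van de Wetering [8]. It shortens the clauses, removes the negations and lowers the degree in separate reductions, each with its own modulus.

In this paper we show that a path does this work at once. By inclusion–exclusion, the number of models of any CNF formula is, up to sign, an alternating count of independent sets [11]. Modulo the Fibonacci number $F_k$, a path of length $k$ copies a truth value from one end to the other [8]. We add two observations. Under the *same* modulus, a dangling path of length $k-3$ supplies the sign $-1$. And if $k$ is odd, the copies of a value occupy both even and odd positions, so bipartiteness costs nothing. The resulting formula settles all five of Roth's cases together.

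For approximation we keep the classical blow-up in the monotone case. In the Horn case we give a direct construction that needs no subsequent degree reduction or amplification.

Section 2 fixes the background and Section 3 states the results. Section 4 derives the consequences for reasoning and credits earlier work, and Section 5 compares the proofs. The proofs of the two main theorems are in the appendix.

## 2. Background on counting problems

A function is in #P if it counts the accepting computations of a nondeterministic polynomial-time machine. As in [10], hardness is with respect to polynomial-time Turing reductions. We write $\mathcal M(\Sigma)$ for the set of models of a formula $\Sigma$, and $\alpha(G)$ for the largest size of an independent set in a graph $G$. Graphs are simple, and logarithms are to base 2.

We use two textbook facts without proof.

**Fact 2.1** ([15,16]). *Computing $|\mathcal M(\varphi)|$ for an arbitrary CNF formula $\varphi$ is #P-complete.*

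**Fact 2.2** ([7]). *Given a graph $G$ and an integer $a$, deciding whether $\alpha(G)\ge a$ is NP-complete.*

Following [10], $N'$ *approximates $N$ within* $\delta$ if
$$N'/(1+\delta)\le N\le N'(1+\delta).$$
Hardness in this sense implies hardness of approximation within the factor $\delta$.

## 3. Model-counting results

The languages are named as in [10].

- MON consists of the formulae without negations, and MONCNF of those among them in conjunctive normal form.
- HORN consists of the CNF formulae with at most one unnegated variable per clause.
- The prefix 2 allows at most two literals per clause. The prefix $l\mu$ allows at most $l$ occurrences of each variable.
- A 2MONCNF formula is in 2BPMONCNF if its variables can be 2-coloured so that each clause has one variable of each colour.

### 3.1. Statements of results

The following are Theorems 3.1 and 3.2 of [10].

**Theorem 3.1** (Exact counting). *Computing $|\mathcal M(\Sigma)|$ is #P-complete for each of the languages* 2MONCNF, 2BPMONCNF, 2HORN, $3\mu$-2HORN *and* $4\mu$-2MON.

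We prove this for $3\mu$-2BPMONCNF, with a single oracle query. The five cases are then immediate.

**Theorem 3.2** (Approximate counting). *Fix $\varepsilon>0$. For each of the languages* 2MONCNF *and* $3\mu$-2HORN, *it is NP-hard to approximate $|\mathcal M(\Sigma)|$ within $2^{n^{1-\varepsilon}}$, where $n$ is the number of variables of $\Sigma$.*

## 4. From counting to approximate reasoning

We briefly recover Theorems 4.2–4.4 and 4.6 of [10], by the method used there. A problem with rational answers is called #P-complete if it is polynomial-time equivalent to a #P-complete problem.

### 4.1. Degree of belief and constraint satisfaction

The degree of belief in a statement $\beta$, given a satisfiable theory $\Sigma$, is $|\mathcal M(\beta\wedge\Sigma)|/|\mathcal M(\Sigma)|$.

**Corollary 4.1.** *Computing a degree of belief and counting the solutions of a binary constraint satisfaction problem are both #P-complete. For fixed $\varepsilon>0$ and instances on $n$ variables, approximating either quantity within $2^{n^{1-\varepsilon}}$ is NP-hard.*

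**Proof.** The first quantity is a ratio of two #P functions, and the second is a #P function. If $\Sigma$ is a tautology, the degree of belief is $|\mathcal M(\beta)|/2^n$. A 2MONCNF formula is itself a binary constraint satisfaction problem. Theorems 3.1 and 3.2 therefore apply to both. □

### 4.2. Bayesian belief networks

Networks are given by explicit tables of rational probabilities.

**Corollary 4.2.** *Computing the probability that a node of a Bayesian network is true, with or without evidence, is #P-complete. For fixed $\varepsilon>0$ and networks of size $s$, approximating it within $2^{s^{1-\varepsilon}}$ is NP-hard.*

**Proof.** After denominators are cleared, the probability of a partial assignment is a sum, over its completions, of polynomial-time computable nonnegative integers. Such a sum is a #P function, which gives the upper bound.

For hardness, let $\Sigma=C_1\wedge\dots\wedge C_m$ be a $3\mu$-2HORN formula on $n$ variables, so that $m\le 3n$. Make the variables independent fair source nodes. Add deterministic nodes $Y_1=C_1$ and $Y_j=Y_{j-1}\wedge C_j$ for $j>1$, each with at most three parents. Then $Y_m$ is true with probability $|\mathcal M(\Sigma)|/2^n$. Evidence on an additional isolated fair node does not change this value.

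Whether size is measured in nodes or in bits, $s=O(n\log n)$. We may assume $\varepsilon<1$, and then $s^{1-\varepsilon}\le n^{1-\varepsilon/2}$ for all large $n$. Now apply Theorem 3.1, and Theorem 3.2 with $\varepsilon/2$. □

### 4.3. Related results

The strengthening of Theorem 3.1 to $3\mu$-2BPMONCNF is known. Bounded-degree hardness was developed by Vadhan [14] and Greenhill [4], and Xia and Zhao [18] treated 3-regular planar bipartite graphs. Bannach, Demaine, Gomez and Hecher showed that one query to monotone #2SAT suffices for #P [1]. They also gave a simple two-query reduction from #SAT to #2SAT [2].

The closest work is [8], and the use of a path as an equality constraint modulo a Fibonacci number is taken from its Appendix B. Lemma A.1 below is due to Roune and Sáenz-de-Cabezón [11]; we include a proof. Simulating negative weights by modular arithmetic goes back to Valiant [15], and changing vertex weights by attaching paths is standard (see [5]). Our contribution to exact counting is Lemma A.2, in which one path and one modulus give the sign, the degree bound and bipartiteness together.

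For approximation, the blow-up comes from Jerrum, Valiant and Vazirani [6] and Sinclair [12]. It is used in [10], and estimates like (4) below are standard (see also [3]). Cycles of implications appear in Tovey [13] and in [10]. Our change is to attach the weights directly to these cycles.

## 5. Discussion

Most of the saving is in exact counting. The route of [8] reaches binary clauses modulo $2^r+1$, monotonicity modulo $2^r$, and degree three modulo a divisor of a Fibonacci number. Here an inclusion–exclusion identity is followed by one substitution, the same at every vertex. The analysis needs only the powers of one $2\times2$ matrix. Both rewriting arguments in Roth's proof of Theorem 3.1 also become unnecessary. We do not obtain planarity, which [8] does, but it is not part of Roth's theorem.

In approximate counting, we claim no new construction for the monotone case. For the Horn case, [10] first blows up each vertex into $t$ copies and then lowers the degree. The number of variables then grows like $t^2$ while the gap grows like $2^t$. For $\varepsilon<1/2$ that route therefore needs a further amplification, such as taking disjoint copies. Our Horn formula has size linear in $t$, so one calculation serves both languages.

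Different formulae for the two theorems are to be expected. Independent sets in graphs of maximum degree three can be counted approximately in polynomial time [17], so the formulae used for Theorem 3.1 cannot also prove Theorem 3.2 unless P = NP.

## Appendix A. Proofs

### A.1. Preliminaries

For a graph $G=(V,E)$, let
$$Z_G(\lambda)=\sum_{I\subseteq V\text{ independent}}\lambda^{|I|},$$
where the empty set is included. Theorem 3.1 will come from $\lambda=-1$, and Theorem 3.2 from large $\lambda$.

An assignment satisfies
$$\Phi_G=\bigwedge_{\{u,v\}\in E}(x_u\vee x_v)$$
exactly when its false variables form an independent set. Hence $|\mathcal M(\Phi_G)|=Z_G(1)$.

The Fibonacci numbers are $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$. We write $[t]=\{1,\dots,t\}$.

### A.2. Exact counting

**Lemma A.1.** *From a CNF formula $\varphi$ on $\nu\ge1$ variables, one can construct in polynomial time a graph $G$, with at least one edge, such that*
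$$Z_G(-1)=(-1)^\nu\,|\mathcal M(\varphi)|.$$

**Proof.** Add to $\varphi$ the clause $x\vee\bar x$ for every variable $x$; this does not change its models. Give $G$ a vertex for each of the $2\nu$ literals and a vertex for each clause. Join each literal to its negation and to the clauses that contain it.

An independent set consists of a consistent set $S$ of literals, together with any subset of the clauses that contain no literal of $S$. If there are $d$ such clauses, the independent sets with literal part $S$ contribute $(-1)^{|S|}(1-1)^d$ to $Z_G(-1)$. This vanishes unless $S$ meets every clause. Because of the added clauses, the consistent sets that meet every clause are exactly the models of $\varphi$. Each has $\nu$ elements and contributes $(-1)^\nu$. □

**Lemma A.2.** *Let $G$ be a graph with $m\ge1$ edges, and let $k\ge5$ be odd. In time polynomial in $k$ and the size of $G$, one can construct a bipartite graph $H$ of maximum degree three such that*
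$$Z_H(1)\equiv Z_G(-1)\pmod{F_k}.$$

**Proof.** Put $r=4m$. Replace each vertex $v$ of $G$ by a path
$$v_0,\ v_1,\ \dots,\ v_{rk-3},$$
and call $v_0,v_k,\dots,v_{(r-1)k}$ its *ports*. They cut the path into $r-1$ segments of length $k$ and a tail of length $k-3$. For the $j$th edge $\{u,v\}$ of $G$, with $j\in[m]$ and its ends in either order, add a *link* joining the ports $u_{2jk}$ and $v_{(2j+1)k}$. This defines $H$.

No port lies on two links, so all degrees are at most three. Since $k$ is odd, every edge joins an even index to an odd index, so $H$ is bipartite.

Let
$$A=\begin{pmatrix}1&1\\1&0\end{pmatrix},$$
with rows and columns indexed by the states 0 (outside the set) and 1 (inside it). Then $(A^\ell)_{ab}$ counts the independent sets of a path of length $\ell$ whose ends have states $a$ and $b$. Put $c=F_{k-1}$. Modulo $F_k$,
$$A^k=\begin{pmatrix}F_{k+1}&F_k\\F_k&F_{k-1}\end{pmatrix}\equiv\begin{pmatrix}c&0\\0&c\end{pmatrix}.\tag{1}$$
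Taking determinants gives $c^2\equiv-1$, and so $c^r\equiv1$. Since $A^3=\left(\begin{smallmatrix}3&2\\2&1\end{smallmatrix}\right)$ maps $(1,-1)^{\mathsf T}$ to $(1,1)^{\mathsf T}$, we also have
$$A^{k-3}\begin{pmatrix}1\\1\end{pmatrix}=A^k\begin{pmatrix}1\\-1\end{pmatrix}\equiv c\begin{pmatrix}1\\-1\end{pmatrix}.\tag{2}$$

Fix the states of all ports so that no link has both ends in state 1. The number of extensions to an independent set of $H$ is a product, with one factor for each segment and each tail. Modulo $F_k$:

- by (1), a segment contributes $c$ if its ends agree, and $0$ otherwise;
- by (2), a tail whose port has state $b$ contributes $c(-1)^b$.

Thus the product vanishes unless, for every $v$, all ports of $v$ have a common state $b_v$. In that case the path of $v$ contributes $c^r(-1)^{b_v}\equiv(-1)^{b_v}$. The condition on links then says precisely that $I=\{v:b_v=1\}$ is independent in $G$. Summing over the port states gives $Z_H(1)\equiv\sum_I(-1)^{|I|}=Z_G(-1)$. □

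**Proof of Theorem 3.1.** Membership in #P is clear. Given a CNF formula $\varphi$ on $\nu\ge1$ variables, apply the two lemmas with $k=2\nu+3$. Then $\Phi_H$ is in $3\mu$-2BPMONCNF, and
$$|\mathcal M(\varphi)|\equiv(-1)^\nu\,|\mathcal M(\Phi_H)|\pmod{F_k}.\tag{3}$$
From $F_3=2$ and $F_{j+2}\ge2F_j$ we get $F_k>2^\nu\ge|\mathcal M(\varphi)|$. So (3) recovers $|\mathcal M(\varphi)|$ from $|\mathcal M(\Phi_H)|$ in polynomial time, and Fact 2.1 gives hardness.

The formula $\Phi_H$ belongs to 2MONCNF, 2BPMONCNF and $4\mu$-2MON. Negating all its variables preserves the number of models and yields a formula in $3\mu$-2HORN, hence in 2HORN. □

### A.3. Approximate counting

**Lemma A.3.** *Let $G$ be a graph on the vertex set $[p]$, without isolated vertices, and let $t\ge p$ be an integer. In time polynomial in $t$, one can construct the following formulae, each on at most $3pt$ variables:*

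1. *a* 2MONCNF *formula with $Z_G(2^t-1)$ models;*
2. *a* $3\mu$-2HORN *formula with $Z_G(2^t)$ models.*

**Proof.** (1) Take the clauses $x_{u,i}\vee x_{v,j}$ for all edges $\{u,v\}$ and all $i,j\in[t]$. Call $v$ *selected* if some $x_{v,i}$ is false. The clauses say that the selected vertices are independent. The variables of a selected vertex have $2^t-1$ possible assignments, and those of an unselected vertex have one.

(2) For every vertex $v$, take the binary clauses
$$x_{v,1}\to x_{v,2}\to\dots\to x_{v,p+t}\to x_{v,1}
\qquad\text{and}\qquad
y_{v,i}\to x_{v,p+i}\quad(i\in[t]).$$
For every edge $\{u,v\}$, take the clause $\bar x_{u,v}\vee\bar x_{v,u}$. All these clauses are Horn, and there are $p(p+2t)\le3pt$ variables. Each $x$-variable occurs twice in its cycle and at most once elsewhere, and each $y$-variable occurs once.

The variables on a cycle must be equal; call $v$ *selected* if its cycle is true. The edge clauses say that the selected vertices are independent. The $t$ variables $y_{v,i}$ are free if $v$ is selected, and are all false otherwise. □

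**Proof of Theorem 3.2.** Decreasing $\varepsilon$ strengthens the claim, so let $\varepsilon=1/d$ for a positive integer $d$. Take an instance $(G,a)$ of the problem in Fact 2.2, with $p$ vertices and $1\le a\le p$. We may assume that $G$ has no isolated vertices, since deleting one lowers $\alpha=\alpha(G)$ by exactly one.

Set $t=(12p)^d$, which is polynomial in $p$, and construct either formula of Lemma A.3. It has $n\le3pt$ variables and $N=Z_G(\lambda)$ models, where $\lambda\in\{2^t-1,\,2^t\}$. Every subset of a maximum independent set is independent, and there are at most $2^p$ independent sets in all. Hence
$$2^{t\alpha}\le(1+\lambda)^\alpha\le N\le2^p\lambda^\alpha\le2^{p+t\alpha}.\tag{4}$$
If $N'$ approximates $N$ within $2^{n^{1-\varepsilon}}$, then
$$|\log N'-t\alpha|\le p+1+(3pt)^{1-\varepsilon}\le5p\,t^{1-\varepsilon}=\frac{5t}{12}<\frac t2 .$$
Therefore $\alpha\ge a$ if and only if $N'>2^{ta-t/2}$, and one approximate count decides the instance. □
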